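# Learning Mirror Theory from Strings

Claude

*Autonomous unpublished manuscript*

## 1. Mirror Theory

In Mirror Theory (Brody, 1997), words are built by the syntax: a head and its complement belong to one morphological word, which is pronounced from the bottom up. Kobele, Collier, Taylor and Stabler (2002) show that the rigid grammars of this theory, those with at most one lexical item per string, are identifiable in the limit from dependency structures. Their learner sees every head, pronounced or not, and every application of merge and move.

We dispense with both the rigidity and the structures. Our learner hears only strings of morphemes. Each morpheme may be $k$ ways ambiguous, and there may be up to $e$ silent items, which do not show in the data. Nothing bounds the vocabulary, or the number of times an item moves.

The main result (Theorem 1) says exactly when learning is possible. Choose any collection of sets of at most $e$ silent items. **The grammars whose silent items form one of these sets are identifiable from strings if and only if every set in the collection has finite capacity.** Roughly, this means that silent structure cannot check arbitrarily many more movement features than it introduces.

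The condition is decidable, in fact EXPTIME-complete, and every mirror theoretic language has a grammar that meets it. Among rigid grammars it excludes a single form of lexical item. When dependency structures are available, the condition is not needed (Theorem 2). We also show that the mind change complexity of learning $n$ lexical items from strings lies between $\omega^{n-5}$ and $\omega^n$ (Theorem 3).

### 1.1. Trees

The formalism is that of (Kobele et al., 2002). Each node of a tree has at most one left child, its *specifier*, and at most one right child, its *complement*. Each node is strong or weak. A *morphological word* (MW) is a maximal chain of nodes linked by the complement relation. Its *spellout position* is its highest strong node, or its deepest node if none is strong. MWs are pronounced in the order in which an in-order traversal meets their spellout positions, and each is pronounced from its deepest node upwards.

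Number the nodes in the MW of the root $1,\dots,h$ from the bottom, and let $p$ be the spellout position. If node $i$ has phonetic content $w_i$, and its specifier has yield $s_i$ (empty if there is no specifier), then the yield of the tree is

$$(s_h\cdots s_p)\,(w_1\cdots w_h)\,(s_{p-1}\cdots s_1).\tag{1}$$

### 1.2. Mirror Theoretic Grammars

**Definition 1** A *lexical item* $w::\varphi$ is a single node, strong or weak. Here $w$ is a morpheme (the item is *overt*) or $\varepsilon$ (the item is *silent*). The sequence $\varphi$ consists of, in order:

1. at most one complement selector ${=}c$;
2. at most one specifier selector $c{=}$ or licensor $+f$;
3. exactly one category $c$;
4. any number of licensees $-f$.

A *mirror theoretic grammar* (MTG) is a finite set of items together with a start category.

Morphemes are the nonempty string components of (Kobele et al., 2002), and we treat them as letters. Morphemes and feature names come from infinite supplies.

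The two operations each delete a pair of matching features.

- *Merge* applies to a tree whose root has first feature ${=}c$ (or $c{=}$) and a tree whose root has first feature $c$. It makes the second tree the complement (or specifier) of the root of the first.
- *Move* applies when the root has first feature $+f$, exactly one node has first feature $-f$, and that node is outside the MW of the root. The subtree at the top of that node's MW becomes the specifier of the root.

A derivation is *complete* if the only feature left is the category of the root. We write $L(G)$ for the set of yields of the complete derivations of the start category.

### 1.3. Derivations

We record a derivation as a tree of *tokens* of lexical items. A token has one daughter for each of its selectors, and that daughter has the selected category. Movement is determined by this tree. We track it with the bookkeeping introduced for minimalist grammars in (Michaelis, 2001); for MTGs see (Kobele, 2002).

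A *mover* is a nonempty sequence of licensees. It is marked *bound* if its node is in the MW of the root, and *free* otherwise. A *state* is a category together with a finite set of movers whose first features are distinct. The state at a token has the category of that token, and its movers are found as follows.

1. Collect the movers of the daughters, marking those of the specifier daughter free.
2. If the token has $+f$, delete $-f$ from the front of a free mover. Discard that mover if it is now empty.
3. If the token has licensees, add them as a new bound mover.

A tree is *valid* if these rules can be carried out at every token, with first features distinct after each rule.

The complete derivations are exactly the valid trees with no movers at the root. Indeed, two nodes that ever show the same first licensee block each other for good, and otherwise the uniqueness demanded by move is assured. Rule 3 lists the licensees of a token just before they are exposed, which happens at the very next merge.

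A *context* is a tree of tokens in which one subtree has been replaced by a hole. The hole alone is the empty context. We write $C(q)=q'$ if, with state $q$ at the hole, the rules succeed throughout $C$ and give $q'$ at the root.

The *surplus* of a tree or context is the number of licensors on its tokens minus the number of licensees. Let $|q|$ be the total length of the movers of $q$. Then

$$C(q)=q'\quad\text{implies}\quad \operatorname{surplus}(C)=|q|-|q'|.\tag{2}$$

Likewise, a valid tree with state $q$ has surplus $-|q|\le 0$.

A *legal deletion* removes the first feature of one mover, whatever its mark, and leaves the first features distinct. A state is *clearable* if legal deletions can remove all its movers. Deletions remain legal when we restrict attention to some of the movers. Hence a clearable state stays clearable when movers are dropped, and if $C(q)$ is clearable then so is $q$. In particular, every state in a complete derivation is clearable.

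**Lemma 1** Given $G$ and a string $u$, it is decidable whether $u\in L(G)$.

*Proof:* Take the tree derived by a valid tree of tokens, and cut it above every MW that contains a free mover. Each detached piece must leave its present position, and nothing will ever be inserted into it. The *summary* of the valid tree consists of:

- its state, with the free movers grouped into blocks according to their MWs;
- for each block, the yield of the corresponding piece;
- the three factors of (1) for the piece containing the root.

The summary at a token $w::\varphi$ can be computed from those at its daughters. Blocks are inherited, and a string $s$ is determined as follows. If there is a specifier daughter, let $s'$ be the product of its three factors. If that daughter has bound movers, they form a new block with string $s'$, and $s=\varepsilon$. If it has none, $s=s'$. If the token has a licensor that checks the last feature of a block, then $s$ is the string of that block, and the block is dropped. In all other cases $s=\varepsilon$.

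Let $(\alpha,\beta,\gamma)$ be the factors at the complement daughter, all empty if there is none. By (1), the new factors are $(s\alpha,\beta w,\gamma)$ for a weak token and $(s,\beta w,\alpha\gamma)$ for a strong one.

The total length of the strings in a summary is the number of overt tokens. Only finitely many summaries over $G$ have total length at most $|u|$. We compute those that arise by bottom-up closure, and look for one with the start category, no movers, and $\alpha\beta\gamma=u$. □

### 1.4. Silent Items

An *inventory* is a finite set of silent items. The inventory of a grammar is the set of its silent items. It does not fix the start category.

The trouble that an inventory can cause is already visible in the rigid grammar with start category $d$ and weak items

$$x::p\ (-f)^m,\qquad y::p{=}\ d,\qquad a::{=}d\ {+}f\ d,\qquad \varepsilon::{=}d\ {+}f\ d.$$

Its language is $\{xya^j: j\le m\}$. The silent item absorbs whatever licensees the tokens of $a$ leave over, so no sentence gives an upper bound on $m$.

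**Definition 2** The *capacity* $\operatorname{cap}(E)$ of an inventory $E$ is the supremum of the surpluses of the contexts $C$ over $E$ for which some $C(q)$ is defined and clearable. The movers of $q$ are arbitrary, and need not come from $E$.

The empty context shows that capacity is nonnegative. Removing items cannot increase it.

**Lemma 2**

(a) Capacity is computable, and its finiteness is decidable in exponential time.

(b) Suppose $\operatorname{cap}(E)=\infty$. Then there are a context $C$ over $E$, a category $d$, numbers $1\le r\le s$, nonempty licensee sequences $u_1,\dots,u_s$, licensee sequences $v_1,\dots,v_s$ with $v_i$ empty for $i>r$, and features $f_1,\dots,f_t$ with $t\ge1$, such that for all $j\ge0$:

1. with marks independent of $j$, the $s$ movers $v_i^ju_i$ form a state $q_j$ of category $d$, and $C(q_{j+1})=q_j$;
2. $q_0$ is clearable;
3. on the movers $v_i^{j+1}u_i$ with $i\le r$, deleting $-f_1,\dots,-f_t$ in turn is legal and leaves the movers $v_i^ju_i$.

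*Proof:* The empty inventory has capacity $0$. For nonempty $E$ we build a finite weighted graph. Its vertices are states that use only names from $E$ and have movers of two sorts:

- an *ordinary* mover is a nonempty suffix of a licensee sequence of $E$, bound or free;
- an *open* mover is free and has the form $-f*$, where the star stands for an unspecified continuation.

A vertex is *final* if it is clearable once the stars are erased.

A *step* is a context over $E$ whose hole is a daughter of its root. Every context over $E$ is a composition of steps. Steps act on vertices by rules 1–3, except that an open mover, when checked, may either vanish or become any $-g*$. Each successful outcome gives an edge, weighted by the surplus of the step.

The action and surplus of a step depend only on its root item, the position of the hole, and the state of the other daughter, if there is one. We keep one step for each such choice. The states of valid trees over $E$ are among the vertices and can be found by closure. Clearability is a reachability question among exponentially many sets of movers. So the graph can be constructed in exponential time.

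We claim that $\operatorname{cap}(E)$ is the supremum of the weights of paths ending in final vertices.

Given such a path, define the *history* of an open mover to be its initial feature followed by the features it successively becomes. Replace each open mover of the first vertex by its history. The composition of the steps takes the resulting state to the last vertex with stars erased. Thus the weight of the path is at most $\operatorname{cap}(E)$.

Conversely, let $C$ be a nonempty context over $E$ with $C(q)$ clearable. Shorten each mover of $q$ to the prefix checked within $C$, discard it if that prefix is empty, and mark it free otherwise. The rules still succeed. They leave only the movers of $C(q)$ that originate in $C$, and these are clearable. Treating the movers at the hole as open, we obtain a path to a final vertex with weight $\operatorname{surplus}(C)$. This proves the claim.

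So the capacity is infinite just in case some cycle of positive weight can reach a final vertex. Otherwise it is attained on a simple path. Both the test and the maximization take time polynomial in the size of the graph, which proves (a).

For (b), take a cycle $P$ of positive weight at a vertex $q$, and a path $R$ from $q$ to a final vertex. No edge increases the number of open movers, so none vanishes along $P$. Following them round $P$ therefore permutes them. After replacing $P$ by a power, we may assume that each returns to the feature it started with.

Number the open movers of $q$ from $1$ to $r$. Let $v_i$ list the features of mover $i$ checked along $P$, and let $u_i$ be its history along $R$. Its history along $P^jR$ is then $v_i^ju_i$. Let $u_{r+1},\dots,u_s$ be the ordinary movers of $q$, let $d$ be the category of $q$, and let $C$ be the composition of the steps of $P$. This gives clause 1. The steps of $R$ take $q_0$ to a clearable state, which gives clause 2.

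For clause 3, let $f_1,\dots,f_t$ be the features checked on open movers along $P$, in order. By (2), $t=|q_1|-|q_0|$ is the weight of $P$. Hence $t\ge1$, and so $r\ge1$. □

With finite capacity, the length of a sentence bounds the size of every item used to derive it. There are infinitely many inventories with $e$ items, and the learner does not know which one it faces. We therefore need a bound that depends on $e$ alone.

**Lemma 3** There is a number $K_e$, computable from $e$, with the following property. Let $E$ be an inventory of finite capacity with at most $e$ items. If a complete derivation has $\ell$ overt tokens, and all its silent tokens come from $E$, then none of its tokens has more than $K_e(\ell+1)$ licensees.

*Proof:* Let $\kappa(B)$ be the greatest finite capacity of an inventory with at most $e$ items, each having fewer than $B$ licensees. Up to renaming there are finitely many such inventories, so $\kappa$ is computable by Lemma 2. Put

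$$B_0=0,\qquad B_{i+1}=B_i+4(\kappa(B_i)+1),\qquad K_e=B_{e+1}.$$

Among the $e+1$ intervals $[B_i,B_{i+1})$ with $0\le i\le e$, there is one that contains the number of licensees of no item of $E$. Fix such an $i$, and write $\kappa=\kappa(B_i)$. Every item of $E$ is either *short*, with fewer than $B_i$ licensees, or *long*, with at least $B_{i+1}$. The short items form a subset of $E$, so their capacity is finite, and therefore at most $\kappa$.

Short tokens satisfy the required bound. Call the overt tokens and the long tokens *marked*. We may assume that there is at least one. Let $\lambda$ be the number of long tokens, and let $\Lambda$ be the total number of licensees on marked tokens. Close the set of marked tokens under least common ancestors. The resulting set $X$ has fewer than $2(\ell+\lambda)$ members.

Because $X$ is closed in this way, the remaining tokens fall into pieces of two kinds.

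- Above each member of $X$ there is one context, possibly empty. It reaches up to the daughter of the next member of $X$, or to the root if there is none.
- There may also be whole subtrees that hang from members of $X$ and contain no member of $X$.

All these pieces consist of short tokens. Each context has surplus at most $\kappa$, since the state at its root is clearable. Each whole subtree has surplus at most $0$. The members of $X$ have at most one licensor each, so together they have surplus at most $|X|-\Lambda$.

The complete derivation has surplus $0$. Using $\Lambda\ge B_{i+1}\lambda$, we get

$$\Lambda\le(\kappa+1)|X|\le2(\kappa+1)(\ell+\lambda)\le\tfrac12B_{i+1}\ell+\tfrac12B_{i+1}\lambda\le\tfrac12B_{i+1}\ell+\tfrac12\Lambda .$$

Hence $\Lambda\le B_{i+1}\ell\le K_e\ell$. □

## 2. Learning

Rigid minimalist grammars, like rigid MTGs, are known to be learnable from structured examples (Bonato and Retoré, 2001; Stabler et al., 2003). Bounded ambiguity suffices for learning from strings in classical categorial grammar (Kanazawa, 1998), and in categorial dependency grammar without optional or iterated types (Béchet et al., 2004). A bound on the number of rules suffices for length-bounded elementary formal systems (Shinohara, 1994). Distributional learners identify mildly context-sensitive languages from strings when the target has a substitutability property (Yoshinaka, 2011; Kuriyama, 2026). We assume no such property, and unlike those authors we claim no polynomial bound on computation.

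The methods of Kanazawa and Shinohara are enough for MTGs when every token is visible, and Lemma 4 below adapts Shinohara's. With silent items, one sentence can have arbitrarily large derivations that use arbitrarily large items. The new work lies in Lemmas 2, 3 and 5, which determine when this defeats a learner.

### 2.1. Strings and Dependency Structures

The *dependency structure* (d-structure) of a derivation, as defined in (Kobele et al., 2002), has a vertex for each token, labelled by its string. It has an arc for each application of merge or move, and it also records the surface order and which tokens are suffixes. As in the algorithm given there, we take the d-structures of a grammar to be those of its complete derivations of the start category. Whether a grammar generates a given d-structure is decidable, by inspecting the derivations with the right number of tokens.

A *text* for a grammar is an infinite sequence that lists exactly its strings, or exactly its d-structures, with repetitions allowed. Following (Gold, 1967), a learner *identifies* a class of grammars if, on every text for a member of the class, its guesses converge to a single grammar that generates exactly the data in that text.

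For a set $\mathcal E$ of inventories, let $\mathcal G(k,\mathcal E)$ be the class of MTGs that have at most $k$ items for each morpheme and whose inventory belongs to $\mathcal E$. We write $\mathcal G(k,e)$ when $\mathcal E$ consists of all inventories with at most $e$ items. The rigid MTGs are $\mathcal G(1,1)$.

### 2.2. Learning

A *hint* for a datum $\delta$ is a number $\eta$ such that, in some derivation of $\delta$ in the target grammar, no token has more than $\eta$ licensees. We first describe a learner that is given hints. It searches through growing lexicons, in the manner of (Shinohara, 1994) and (Jain and Sharma, 1997). Fix effective enumerations of all possible data and of all lexicons.

**Input:** data $\delta_1,\dots,\delta_t$, with hints $\eta_1,\dots,\eta_t$.

1. Let $V$ be the set of morphemes in the data, and let $n=k|V|+e$. A *candidate* is a lexicon with at most $n$ items, morphemes from $V$, and feature names from $\{1,\dots,2n\}$. Its start category is $1$.
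2. Begin with $F=\{\emptyset\}$. For $i=1,\dots,t$, replace each $H\in F$ that fails to generate $\delta_i$ by all the candidates $H'\supsetneq H$ that generate $\delta_i$ and whose added items have at most $\eta_i$ licensees each.
3. For each $H\in F$, form the bit string that records which of the first $t$ data in the fixed enumeration it generates, with $0$ for no and $1$ for yes. Let $M$ consist of the members of $F$ whose bit string is lexicographically least. Guess the first member of $M$, or the empty lexicon if there is none.

The set $F$ is always finite, and membership is decidable for both kinds of data, so every step is effective.

**Lemma 4** Given hints, this algorithm identifies $\mathcal G(k,e)$, from strings and from d-structures.

*Proof:* Remove from the target $G$ the items used in no complete derivation of the start category. Each remaining feature name is that of the category or of the licensor of some item. Each remaining morpheme occurs in the text. From some time on, then, $V$ is constant and $G$ is, after renaming, a candidate. We consider only later times. Each new datum now adds one round to step 2.

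After round $i$, every member of $F$ generates $\delta_1,\dots,\delta_i$, since adding items preserves derivations. Moreover, some member of $F$ is a subset of $G$. This holds at the start. If $H\subseteq G$ fails on $\delta_i$, then one of its replacements is $H$ together with the items of the derivation promised by $\eta_i$.

Let $m_j$ count the members of $F$ with $j$ items. Lexicons are replaced only by larger ones, so each change of $F$ decreases $(m_0,\dots,m_n)$ lexicographically. Hence $F$ is eventually constant.

All members of the final $F$ generate the whole text, and the one contained in $G$ generates nothing more. Its bit string is therefore least for every $t$. Any member that generates something more has a strictly greater bit string for all large $t$. So $M$ is eventually the set of correct members of $F$, and the guess is constant and correct. □

For the negative direction we construct a limit point, as was done for rigid Lambek grammars in (Foret and Le Nir, 2002). Here the construction must work for an arbitrary inventory, whatever else its items can do.

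**Lemma 5** If $\operatorname{cap}(E)=\infty$, then no learner, computable or not, identifies $\mathcal G(1,\{E\})$ from strings.

*Proof:* Take the objects given by Lemma 2(b). Choose new feature names $g_1,\dots,g_s$. Let $l_1,\dots,l_N$ be the features deleted in some clearing of $q_0$, followed by $g_1,\dots,g_s$.

The grammar $G_m$ has start category $b_N$, and consists of $E$ together with the following weak items:

$$
\begin{array}{ll}
x_i::p_i\ \ v_i^mu_i\ \ {-}g_i & (1\le i\le s)\\
y_0::c_0\\
y_i::{=}c_{i-1}\ \ p_i{=}\ \ c_i & (1\le i\le s)\\
y_{s+1}::{=}c_s\ \ d\\
a_i::{=}o_{i-1}\ \ {+}f_i\ \ o_i & (1\le i\le t)\\
z_0::d{=}\ \ b_0\\
z_i::{=}b_{i-1}\ \ {+}l_i\ \ b_i & (1\le i\le N).
\end{array}
$$

The categories other than $d$ are new and distinct, except that $o_0=o_t=c_r$. All the morphemes are distinct, so $G_m\in\mathcal G(1,\{E\})$. Put

$$w_j=x_s\cdots x_1\ \ y_0\cdots y_r\,(a_1\cdots a_t)^j\,y_{r+1}\cdots y_{s+1}\ \ z_0\cdots z_N,$$

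and let $L_\infty=\{w_j:j\ge0\}$.

*First, $L(G_m)$ is a finite subset of $L_\infty$.* Consider a complete derivation of category $b_N$. Only $z_{i+1}$ selects $b_i$, and nothing selects $b_N$. So each $z_i$ occurs exactly once, and these tokens make up the MW of the root. Thus $+g_1$ occurs exactly once, and so does $x_1$.

The new categories force every token of an $x$, $y$ or $a$ to lie in a subtree rooted in $y_{s+1}$. Such a subtree consists of a complement chain which, read upwards, is

$$y_0\cdots y_r(a_1\cdots a_t)^jy_{r+1}\cdots y_{s+1}$$

for some $j$, with $x_i$ as the specifier daughter of $y_i$ for $1\le i\le s$. Each such subtree contains its own $x_1$, so there is exactly one. Each token of an $a$ checks a licensee of one of $x_1,\dots,x_r$, so $j$ is bounded in terms of $m$.

Each $x_i$ is a MW by itself and ends up as the specifier of $z_{N-s+i}$. Hence the yield begins with $x_s\cdots x_1$. The MW of the root is weak, so by (1) the yield ends with $z_0\cdots z_N$. The only other overt material is the chain displayed above, which lies within a single MW. The yield is therefore $w_j$.

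*Second, $w_j\in L(G_m)$ whenever $j\le m$.* Build the chain up to $y_r$, and go $j$ times through $a_1,\dots,a_t$. This is valid by clause 3 of Lemma 2(b). Then continue up to $y_{s+1}$. The state is now $q_{m-j}$, except that all movers are free and each ends with its own $-g_i$. Neither difference can make a rule fail.

Apply $C$ a further $m-j$ times. By clause 1 we reach $q_0$, apart from marks and the features $-g_i$. Each of these now either ends a mover or stands alone. Finally $z_0$ frees all the movers, and $z_1,\dots,z_N$ clear them. This is a complete derivation, and by the first part its yield is $w_j$.

*Third, $L_\infty$ has a grammar in $\mathcal G(1,\{E\})$.* Give each morpheme of $w_1$ a new category of its own, except that $a_t$ and $y_r$ share one. Let each morpheme after the first select, as its complement, the category of its predecessor in $w_1$. Take the category of $z_N$ as the start category. Adding $E$ changes nothing, since it shares no feature with these items.

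Now apply the argument of (Gold, 1967). Suppose a learner identifies every $G_m$, and build a text in stages. At stage $j$, append $w_j$ and choose $m$ so large that $L(G_m)$ contains everything listed so far. Continue with a text for $G_m$ until the learner guesses a grammar for $L(G_m)$. The result is a text for the infinite language $L_\infty$ on which the learner guesses finite languages infinitely often. □

**Theorem 1** Let $k\ge1$, and let $\mathcal E$ be any set of inventories with at most $e$ items each. The following are equivalent:

1. every inventory in $\mathcal E$ has finite capacity;
2. some algorithm identifies $\mathcal G(k,\mathcal E)$ from strings;
3. some learner, not necessarily computable, identifies $\mathcal G(k,\mathcal E)$ from strings.

The algorithm can be constructed from $k$ and $e$ alone.

*Proof:* Assume 1. By Lemma 3, $K_e(|w|+1)$ is a hint for every sentence $w$ of every grammar in the class. The learner can thus supply its own hints, and Lemma 4 gives 2. Clearly 2 implies 3. Finally, $\mathcal G(k,\mathcal E)$ includes $\mathcal G(1,\{E\})$ for each $E\in\mathcal E$, so 3 implies 1 by Lemma 5. □

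For each $e$ there is thus a greatest set of inventories that permits learning, and it is the same for every $k$.

Neither of the two bounds can be dropped from the theorem. At category $c_m$, the language $\{a,\dots,a^m\}$ is generated by the items $a::c_i$ and $a::{=}c_i\ c_{i+1}$, for $1\le i\le m$. It is also generated by $a::p$ together with the items $\varepsilon::p{=}\ c_i$ and $\varepsilon::{=}c_i\ p{=}\ c_{i+1}$, which have capacity $0$. In either case, identifying all the $c_i$ gives $a^+$, and Gold's argument applies.

**Corollary 1** The rigid MTGs are not identifiable from strings. Those with no item of the form $\varepsilon::{=}d\ {+}f\ d$ are.

*Proof:* The inventory of a rigid grammar has at most one item. If its capacity is positive, that item has a licensor and no licensee, so its features are ${+}f\ d$ or ${=}c\ {+}f\ d$. Unless they are ${=}d\ {+}f\ d$, no context over it has more than one token, and the capacity is finite. In the remaining case, $m$ stacked tokens clear a free mover $(-f)^m$, so the capacity is infinite. Apply Theorem 1. □

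With d-structures, no inventory has to be excluded. The case $k=e=1$ of the next theorem is the result of (Kobele et al., 2002).

**Theorem 2** For all $k$ and $e$, an algorithm identifies $\mathcal G(k,e)$ from d-structures.

*Proof:* Each licensee in a complete derivation contributes an arc, so the number of arcs is a hint. Apply Lemma 4. □

The theorem also holds if the d-structures of incomplete derivations count as data. Let $m$ be one more than the greatest in-degree in the text. No token ever has $m$ licensees checked, so cutting each licensee sequence to its first $m$ features changes no d-structure. The learner eventually knows $V$ and $m$, and up to renaming these leave finitely many grammars. It then suffices to apply step 3 to those that generate all the data seen.

### 2.3. The Scope of the Condition

Suppose $\pi$ maps categories to $\{0,\dots,P\}$, and the surplus of each item of $E$ equals the sum of $\pi$ over the categories it selects, minus $\pi$ of its own category. Call $\pi$ a *potential* for $E$. The surplus of a context then telescopes to $\pi$ at its hole minus $\pi$ at its root, so $\operatorname{cap}(E)\le P$.

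Combined with the refinement of categories used in (Graf, 2011; Kobele, 2011), this shows that finite capacity costs nothing in generative power.

**Proposition 1** For every MTG there is one with the same strings and the same d-structures whose inventory has finite capacity. Hence every mirror theoretic language has a grammar in one of the learnable classes of Theorem 1.

*Proof:* Take as new categories the finitely many states of valid trees over $G$. For each item, and each choice of daughter states on which rules 1–3 succeed, make a copy of the item that selects those states and has the resulting state as its category. The new start category is the old one paired with no movers. The complete derivations of the two start categories correspond one to one, and differ only in the names of categories. By the count behind (2), $\pi(q)=|q|$ is a potential. □

The simple test of Corollary 1 has no counterpart for larger inventories.

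**Proposition 2** Deciding whether an inventory $E$ has finite capacity, and hence whether $\mathcal G(k,\{E\})$ is identifiable from strings, is EXPTIME-complete.

*Proof:* The upper bound is Lemma 2(a). For the lower bound, we use the fact that it is EXPTIME-hard to decide whether given finite tree automata $A_1,\dots,A_N$ accept a common tree (Seidl, 1994). By the usual binary encoding, we may take them to be nondeterministic and bottom-up, with symbols of ranks $0$ and $2$.

To *check $f$* from category $c$ to category $c'$ is to include the item $\varepsilon::{=}c\ {+}f\ c'$. To *add $f$* is to include $\varepsilon::{=}c\ p_f{=}\ c'$ and $\varepsilon::p_f\ {-}f$. Sequences of these instructions use new intermediate categories.

For each symbol $\sigma$ and each $X\in\{L,R\}$, take categories $[\sigma,X,i]$ for $0\le i\le N$, with $[\sigma,X,N]=X$. Take also categories $b_0=L,b_1,\dots,b_N$. Build an inventory as follows.

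- If $\sigma$ has rank $0$, include $\varepsilon::[\sigma,X,0]$. For each transition $\sigma\to q$ of $A_i$, add $(X,i,q)$ from $[\sigma,X,i-1]$ to $[\sigma,X,i]$.
- If $\sigma$ has rank $2$, include $\varepsilon::{=}L\ R{=}\ [\sigma,X,0]$. For each transition $\sigma(q,q')\to q''$ of $A_i$, pass from $[\sigma,X,i-1]$ to $[\sigma,X,i]$ by checking $(L,i,q)$, checking $(R,i,q')$, and adding $(X,i,q'')$.
- For each accepting state $q$ of $A_i$, check $(L,i,q)$ from $b_{i-1}$ to $b_i$.

By induction, the mover sets of valid trees of category $X$ are exactly the sets $\{-(X,i,q_i):1\le i\le N\}$ such that a single input tree takes each $A_i$ to $q_i$. So a valid tree of category $b_N$ exists iff the automata accept a common tree.

These items have a potential bounded by $2N$. Its value is $1$ on $p_f$ and $N-i$ on $b_i$. On $[\sigma,X,i]$ it is $i$ for rank $0$ and $2N-i$ for rank $2$. Along a sequence of instructions, each check lowers it by one and each addition raises it by one.

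Now adjoin $\varepsilon::{=}d\ b_N{=}\ d'$ and $\varepsilon::{=}d'\ {+}f\ d$, with $d,d',f$ new. If a valid tree of category $b_N$ exists, these two items can be iterated to clear a free mover $(-f)^m$ for any $m$, and the capacity is infinite.

Otherwise there is no valid tree of category $b_N$, and there is none of category $d$. The first new item then occurs in no context on which the rules succeed, since only one of its daughters can contain the hole. The second can occur only as the sole token of such a context. So the capacity is at most $2N$. The construction takes polynomial time, and EXPTIME is closed under complement. □

### 2.4. Mind Changes

A learner has *mind change bound* $\alpha$ if it can keep an ordinal counter that starts at $\alpha$, never increases, and decreases whenever the guess changes (Freivalds and Smith, 1993). Jain and Sharma (1997) found the bound $\omega^n$ for unions of $n$ pattern languages. Lexicons with $n$ items behave in much the same way.

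**Theorem 3** Fix a finite set $V$ of at least four morphemes, and let $n\ge6$. The MTGs over $V$ with at most $n$ items and an inventory of finite capacity are identified from strings by an algorithm with mind change bound $\omega^n$. No learner achieves a bound below $\omega^{n-5}$, even on those without silent items.

*Proof:* Run the algorithm with $V$ and $n$ fixed, using the hints $K_n(|w|+1)$. The first datum eliminates the empty lexicon. From then on, with $m_j$ as in Lemma 4, use the counter

$$\omega^{n-1}m_1+\dots+\omega\,m_{n-1}+|F|^2+|M|\ <\ \omega^n .$$

If a lexicon with fewer than $n$ items is replaced, the infinite part decreases. If only lexicons with $n$ items are removed, then $|F|$ decreases, and so does $|F|^2+|M|$. If $F$ is unchanged, then $M$ can only shrink, and it must do so for the guess to change. This proves the upper bound.

For the lower bound let $r=n-5$. Take start category $d$ and the five weak items

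$$y::p{=}\ d,\qquad a::{=}d\ d,\qquad a::{=}d\ {+}f\ d,\qquad b::{=}d\ d,\qquad b::{=}d\ {+}g\ d.$$

For $\sigma\in\{a,b\}^*$, let $\bar\sigma$ be the result of writing $-f$ for $a$ and $-g$ for $b$. Every complete derivation will contain exactly one token of category $p$. Adding a weak item $x::p\ \bar\sigma$ therefore contributes exactly the strings $xyu$ such that $u\in\{a,b\}^*$ has $\sigma$ as a subsequence.

For $v\in\mathbb N^r$ put $\sigma(v)=a^{v_1}b\cdots a^{v_r}b$. Then $\sigma(v)$ is a subsequence of $\sigma(v')$ iff $v\le v'$ in every coordinate. Identify $\mathbb N^r$, ordered lexicographically, with the ordinals below $\omega^r$. Define

$$L_\alpha=\{xyu:\ u\in\{a,b\}^*\text{ has a subsequence }\sigma(v)\text{ with }v\ge_{\rm lex}\alpha\}.$$

A vector is lexicographically at least $\alpha$ iff it is coordinatewise at least one of $r$ vectors: $\alpha$ itself, and $(\alpha_1,\dots,\alpha_{i-1},\alpha_i+1,0,\dots,0)$ for $i<r$. So $L_\alpha$ has a grammar with $r+5=n$ items. If $\beta<\alpha$, then $L_\alpha\subsetneq L_\beta$, as $xy\,\sigma(\beta)$ shows.

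Consider a learner that identifies all these languages. We claim that whenever it guesses $L_\alpha$ after reading only members of $L_\alpha$, its counter is at least $\alpha$. For any $\beta<\alpha$, the input can be continued to a text for $L_\beta$. The learner must later change to a guess of $L_\beta$, and by induction its counter is then at least $\beta$. So the present counter exceeds every $\beta<\alpha$, which proves the claim.

The initial counter is therefore at least every $\alpha<\omega^r$, and hence at least $\omega^r$. □

## References

Béchet, Denis, Alexander Dikovsky, Annie Foret and Erwan Moreau. 2004. On learning discontinuous dependencies from positive data. In *Proceedings of Formal Grammar 2004*.

Bonato, Roberto and Christian Retoré. 2001. Learning rigid Lambek grammars and minimalist grammars from structured sentences. In *Proceedings of the Third Workshop on Learning Language in Logic*.

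Brody, Michael. 1997. Mirror Theory. Manuscript, University College London.

Foret, Annie and Yannick Le Nir. 2002. On limit points for some variants of rigid Lambek grammars. In *Grammatical Inference: Algorithms and Applications*, LNCS 2484. Springer.

Freivalds, Rūsiņš and Carl H. Smith. 1993. On the role of procrastination in machine learning. *Information and Computation*, 107:237–271.

Gold, E. Mark. 1967. Language identification in the limit. *Information and Control*, 10:447–474.

Graf, Thomas. 2011. Closure properties of minimalist derivation tree languages. In *Logical Aspects of Computational Linguistics*, LNCS 6736. Springer.

Jain, Sanjay and Arun Sharma. 1997. Elementary formal systems, intrinsic complexity, and procrastination. *Information and Computation*, 132:65–84.

Kanazawa, Makoto. 1998. *Learnable Classes of Categorial Grammars*. Stanford: CSLI Publications.

Kobele, Gregory M. 2002. Formalizing mirror theory. *Grammars*, 5:177–221.

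Kobele, Gregory M. 2011. Minimalist tree languages are closed under intersection with recognizable tree languages. In *Logical Aspects of Computational Linguistics*, LNCS 6736. Springer.

Kobele, Gregory M., Travis Collier, Charles Taylor and Edward P. Stabler. 2002. Learning Mirror Theory. In *Proceedings of the Sixth International Workshop on Tree Adjoining Grammar and Related Frameworks (TAG+6)*, Venezia.

Kuriyama, Takayuki. 2026. The value of finite observation in positive-data learning of multiple context-free languages. arXiv:2605.11644.

Michaelis, Jens. 2001. Derivational minimalism is mildly context-sensitive. In *Logical Aspects of Computational Linguistics*, LNCS 2014. Springer.

Seidl, Helmut. 1994. Haskell overloading is DEXPTIME-complete. *Information Processing Letters*, 52:57–60.

Shinohara, Takeshi. 1994. Rich classes inferable from positive data: length-bounded elementary formal systems. *Information and Computation*, 108:175–186.

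Stabler, Edward P., Travis C. Collier, Gregory M. Kobele, Yoosook Lee, Ying Lin, Jason Riggle, Yuan Yao and Charles E. Taylor. 2003. The learning and emergence of mildly context sensitive languages. In *Advances in Artificial Life (ECAL 2003)*. Springer.

Yoshinaka, Ryo. 2011. Efficient learning of multiple context-free languages with multidimensional substitutability from positive data. *Theoretical Computer Science*, 412:1821–1831.
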